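# Coresets against deletions: a short proof through matroid rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deletion-robust coreset is a small summary of a dataset that still contains a good solution after an adversary deletes up to $d$ items. The main theorem of Zhang, Tatti and Gionis concerns a non-decreasing submodular function under a $p$-matroid constraint of rank $k$. It states that one pass and a coreset of size $k+d/\epsilon$ suffice for a $(1-2\epsilon)/(4p)$-approximation. Their argument relies on the analysis of a non-robust exchange algorithm, which in turn relies on a combinatorial charging scheme.

We give a self-contained proof of about one page, with the same constants for every parameter value. The charging scheme is replaced by a single application of submodularity to a combination of the objective and $p$ weighted rank functions. We amend one step of the published algorithm, and we show that an amendment is necessary: as printed, the algorithm has no constant approximation guarantee.

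## I. Introduction

Many data-summarization tasks ask for a feasible set that maximizes a submodular function. When the data arrive in a stream, most items must be discarded for good. If some of the retained items are later withdrawn, for instance at the request of their owners, a new solution has to be built from whatever else was kept.

Zhang, Tatti and Gionis [1] study how much must be kept when a *static* adversary, who does not see the random choices of the algorithm, deletes up to $d$ items. Their main result [1, Theorem 2] is that $k+d/\epsilon$ items are enough to retain almost all of the $1/(4p)$ guarantee of the exchange algorithm of Chakrabarti and Kale [2].

Their proof has two layers. The first shows that the set of all accepted items is robust, and then transfers this property to the final solution. The second is the guarantee of [2], which is quoted without proof. Most of the difficulty lies in the second layer. Its proofs charge each optimal item to items that blocked it, and then follow the charges through all later exchanges (Table I).

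**Table I.** How analyses of the exchange algorithm bound the optimum.

| | Constraint | Deletions | Tool |
|---|---|---|---|
| Badanidiyuru [3]; Chakrabarti and Kale [2] | $p$-matroid | no | charging through $p$ bipartite graphs and Hall's theorem |
| Chekuri et al. [4]; Feldman et al. [5] | $p$-matchoid | no | exchange mapping built from acyclic digraphs |
| Zhang et al. [1] | $p$-matroid | yes | theorem quoted from [2] |
| This paper | $p$-matroid | yes | submodularity of the rank function |

This paper makes two contributions.

- We prove the full guarantee of [1, Theorem 2] from two short lemmas. The proof builds no graph or mapping, and it does not follow an item through later exchanges. Its only outside ingredients are two basic facts about matroids.
- We show that the theorem is false for the algorithm exactly as printed in [1], already for $p=k=d=1$ and an additive objective. Our proof is therefore for an amended algorithm, which samples from its buffer only when every buffered item would be accepted. The approximation ratio, coreset size, number of passes and order of the number of value queries are those claimed in [1].

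Section II fixes the notation and Section III discusses earlier work. Section IV contains the algorithm and the whole proof. Section V gives the counterexample, and Section VI concludes.

## II. Problem definition

**Submodularity.** Let $V$ be a set of $n$ items. For a set function $f$, write $f(v\mid S)=f(S+v)-f(S)$. The function is *non-decreasing* if these gains are non-negative. It is *submodular* if $f(v\mid T)\le f(v\mid S)$ whenever $S\subseteq T$ and $v\notin T$. As in [1], the objective is normalized so that $f(\emptyset)=0$. For a function $w$ on items, $w(S)$ denotes $\sum_{v\in S}w(v)$.

**$p$-matroid.** A set is *feasible* if it belongs to $\mathcal M=\mathcal M_1\cap\dots\cap\mathcal M_p$, where each $\mathcal M_j$ is the family of independent sets of a matroid on $V$. The largest size of a feasible set is $k$. A *circuit* is a minimal dependent set. We use two textbook facts [6, Chapter 39].

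- **(M1)** The rank function $r_j(S)=\max\{|X| : X\subseteq S,\ X\in\mathcal M_j\}$ is non-decreasing and submodular.
- **(M2)** If $I\in\mathcal M_j$ and $I+v\notin\mathcal M_j$, then $I+v$ contains exactly one circuit of $\mathcal M_j$.

**Robust coreset.** The adversary fixes the order of the stream and a set $D\subseteq V$ with $|D|\le d$ before the algorithm starts. Let $\mathrm{OPT}$ be a feasible subset of $V\setminus D$ of maximum value.

**Problem 1** (RCpM [1]). *Let $f$ be non-decreasing and submodular. Knowing $d$ but not $D$, read $V$ and keep a coreset $R\subseteq V$. Once $D$ is revealed, return a feasible set $\mathrm{ALG}\subseteq R\setminus D$.*

The approximation guarantee is $\alpha$ if $\mathbb E[f(\mathrm{ALG})]\ge\alpha f(\mathrm{OPT})$ on every instance.

## III. Related work

**Deletion-robust submodular maximization.** Kazemi et al. [7] and Dütting et al. [8] sample uniformly from groups of items with similar gains, under cardinality and matroid constraints respectively. Zhang et al. [1] replace the groups by one buffer and sample with probability inversely proportional to the gain. That sampling rule, and the calculation behind our Lemma 3, are theirs.

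The idea of removing unacceptable items before such a draw appears in the ROBUST-SWAP routine of Dütting et al. [9], which is part of a dynamic algorithm for a single matroid. Our amendment is the same idea. Their analysis keeps the two layers of [1], with separate claims for the weight of evicted items and for the non-robust factor $4$.

**Analyses of the exchange algorithm.** Chakrabarti and Kale [2] extend to submodular objectives the algorithm and charging scheme of Badanidiyuru [3]. Chekuri et al. [4] state the underlying exchange lemma explicitly, and Feldman et al. [5] strengthen it. We take from [2] the exchange rule and the observation that the weight of a solution is at most its value. Our Lemma 2 takes the place of the exchange lemma and of the estimates that combine it with $f$.

**Weighted rank functions.** Writing a weighted rank function as an integral of ranks of level sets is classical. The closest use we know is by Garg, Jordan and Svensson [10, Lemma 3]. They telescope this integral along the stream to analyze a local-ratio algorithm, which has a separate weight function for each matroid and stores a set that need not be feasible. We observe that telescoping also handles the exchange algorithm, because submodularity lets us ignore evictions.

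## IV. The streaming algorithm

We first recall the exchange rule of [2], which has a parameter $\gamma>0$. It maintains a feasible set $I$, together with a weight $w(u)$ for each $u\in I$.

To *test* an item $v$, set $w(v)=f(v\mid I)$. For each $j$ with $I+v\notin\mathcal M_j$, let $u_j$ be a lightest item of the circuit given by (M2), with ties broken by a fixed rule. Let $W$ be the set of these items. Then $v$ *passes* if
$$w(v)>(1+\gamma)\,w(W).$$
We make the inequality strict and allow $u_j=v$, so that zero gains and loops need no separate treatment. A passing item has positive weight and is not in $W$.

To *process* $v$, test it and freeze its weight. If it passes, it is *accepted* and $I$ becomes $(I\setminus W)+v$. This set is feasible because $W$ meets each of the circuits. If $v$ fails, it is discarded.

Algorithm 1 places a buffer $C$ in front of this rule, and Algorithm 2 empties the buffer once $D$ is known. Apart from the conventions above, they differ from Algorithms 2 and 3 of [1] only in Step 5.

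```text
Algorithm 1: Streaming coreset (parameters ε, γ)
1  I ← ∅, C ← ∅
2  for each item v' of the stream do
3      C ← C + v'
4      if |C| ≥ d/ε then
5          if some item of C fails the test then let v be such an item
6          else draw v from C with probability proportional to 1/f(v | I)
7          remove v from C and process it
8  return I (with its weights) and C
```

```text
Algorithm 2: Solution after deletions (input I, C, D)
1  for each v in C \ D do process v
2  return I \ D
```

Each iteration of Algorithm 1 ends with $|C|\le d/\epsilon$, so the coreset $I\cup C$ has at most $k+d/\epsilon$ items. Each iteration makes $O(1+d/\epsilon)$ queries to $f$.

**Theorem 1.** *Let $\gamma,\epsilon>0$, and let*
$$C_\gamma=\frac{(p(\gamma+1)-1)(\gamma+1)}{\gamma}+1+\frac1\gamma=\frac{p(1+\gamma)^2}{\gamma}.$$
*Algorithms 1 and 2 solve RCpM in one pass, with a coreset of size at most $k+d/\epsilon$ and with*
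$$\mathbb E[f(\mathrm{ALG})]\ \ge\ \frac{1-(1+1/\gamma)\epsilon}{C_\gamma}\,f(\mathrm{OPT}).$$
*For $\gamma=1$ the guarantee is $(1-2\epsilon)/(4p)$.*

For $d=0$ the algorithm does not depend on $\epsilon$, so letting $\epsilon\to0$ recovers the guarantee $1/C_\gamma$ of [2].

### A. Proof of Theorem 1

No item is processed twice, and every item outside $D$ is processed. In particular, all of $\mathrm{OPT}$ is processed. For a processed item $v$, let $I_v$ be the solution just before $v$ is processed, and let $W_v$ be the set $W$ at that moment. Thus $w(v)=f(v\mid I_v)\ge0$. Let $U$ be the set of all items accepted by the two algorithms.

Put $\lambda=1/(1+\gamma)$, and define the *surplus* of $v$ as
$$s(v)=\lambda w(v)-w(W_v).$$
A processed item belongs to $U$ exactly when its surplus is positive.

We begin by bounding the optimum. This is the step that previously required a charging scheme.

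**Lemma 2.** *In every run, $\lambda f(\mathrm{OPT})\le p\,w(U)+s(U)$.*

*Proof.* For a set $S$ of processed items, define
$$\rho_j(S)=\int_0^\infty r_j\big(\{u\in S: w(u)>t\}\big)\,dt,\qquad g(S)=\lambda f(S)+\sum_{j=1}^p\rho_j(S).$$
By (M1), $g$ is non-decreasing and submodular, and $g(\emptyset)=0$.

If $S\in\mathcal M_j$, the rank of each level set equals its size, so $\rho_j(S)=w(S)$. If $S=I_v+v\notin\mathcal M_j$, a level set contains the unique circuit exactly when $t<w(u_j)$. Its rank is then its size minus one, and otherwise its rank is its size. So in this case $\rho_j(S)=w(S)-w(u_j)$. As the weights $w(u_j)$ sum to at least $w(W_v)$, every processed item satisfies
$$g(v\mid I_v)\le \lambda w(v)+p\,w(v)-w(W_v)=p\,w(v)+s(v). \tag{1}$$

Now build $U\cup\mathrm{OPT}$ one item at a time, in processing order. The items that precede $v$ include all of $I_v$. Hence
$$
\begin{aligned}
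\lambda f(\mathrm{OPT})+p\,w(\mathrm{OPT})=g(\mathrm{OPT})
&\le g(U\cup \mathrm{OPT})\\
&\le\sum_{v\in U\cup \mathrm{OPT}}g(v\mid I_v) &&\triangleright\ \text{submodularity}\\
&\le p\,w(U)+s(U)+p\,w(\mathrm{OPT}) &&\triangleright\ (1),\ s\le0\text{ outside }U.
\end{aligned}
$$
Subtracting $p\,w(\mathrm{OPT})$ gives the claim. ∎

Next we bound the accepted weight that the adversary deletes.

**Lemma 3.** $\mathbb E[w(U\cap D)]\le\epsilon\,\mathbb E[w(U)]$.

*Proof.* Fix an iteration of Algorithm 1 and condition on all earlier ones. If the iteration does not reach Step 6, it accepts nothing. If it does, each $v\in C$ is drawn with probability $1/(z\,f(v\mid I))$, where $z$ is the normalizing constant. The drawn item is accepted, with weight $f(v\mid I)$, because every item of $C$ passes. So the expected increase of $w(U)$ is $|C|/z$, while that of $w(U\cap D)$ is
$$|C\cap D|/z\le d/z\le\epsilon\,|C|/z.$$
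Sum over the $n$ iterations, and note that Algorithm 2 accepts no item of $D$. ∎

The theorem follows by combining the two lemmas.

*Proof of Theorem 1.* Let $\beta=1-\lambda-\epsilon$. The claimed guarantee equals $\lambda\beta/p$, so we may assume $\beta>0$. Let $I$ be the last solution held by Algorithm 2, so that $\mathrm{ALG}=I\setminus D$.

For $v\in\mathrm{ALG}$, the items of $\mathrm{ALG}$ processed before $v$ all lie in $I_v$, because evicted items never return. By submodularity, $v$ adds at least $w(v)$ to their value. Thus $f(\mathrm{ALG})\ge w(\mathrm{ALG})\ge w(I)-w(U\cap D)$.

Accepting $v$ raises the weight of the solution by $w(v)-w(W_v)=(1-\lambda)w(v)+s(v)$. Thus $w(I)=(1-\lambda)w(U)+s(U)$, and
$$
\begin{aligned}
\mathbb E[f(\mathrm{ALG})]
&\ge \mathbb E\big[\beta\,w(U)+s(U)\big] &&\triangleright\ \text{Lemma 3}\\
&\ge \frac{\beta}{p}\,\mathbb E\big[p\,w(U)+s(U)\big] &&\triangleright\ s(U)\ge0,\ \beta\le p\\
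&\ge \frac{\lambda\beta}{p}\,f(\mathrm{OPT}) &&\triangleright\ \text{Lemma 2}.
\end{aligned}
$$
The bound on the coreset size was noted before the theorem. ∎

## V. A counterexample for the unamended algorithm

Algorithm 2 of [1] has no Step 5. Whenever the buffer is full, it draws an item as in Step 6, removes it from the buffer, and accepts it if $w(v)\ge(1+\gamma)w(W)$.

The proof of [1, Lemma 6] treats the $i$-th *accepted* item as if it had the distribution of a *drawn* item. Conditioning on acceptance changes that distribution, and buffered items that would be rejected give no protection against deletions. The next result shows that neither a different analysis nor a different second stage can close this gap.

**Proposition 4.** *Fix $\gamma>0$ and $\epsilon,\delta\in(0,1)$. There is an instance with $p=k=d=1$ and additive $f$ on which the coreset $R$ of [1, Algorithm 2] satisfies*
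$$\mathbb E\Big[\max_{S\subseteq R\setminus D,\ S\in\mathcal M}f(S)\Big]\le2\delta\, f(\mathrm{OPT}).$$

*Proof.* A set is feasible if it has at most one item. The stream consists of an item $a$ of value $1$, an item $b$ of value $2+\gamma$, and then $n-2$ items of value $\delta$. Let $D=\{b\}$, so that $f(\mathrm{OPT})=1$.

Let $m=\lceil1/\epsilon\rceil\ge2$. The algorithm makes $n-m+1$ draws, each from a buffer of $m$ items, and both $a$ and $b$ arrive before the first draw. All values lie in $[\delta,2+\gamma]$, so each draw selects any given buffered item with probability at least $q=\delta/((2+\gamma)m)$. The probability that $a$ or $b$ is never drawn is therefore at most $2(1-q)^{n-m+1}$. Choose $n$ so that this is at most $\delta$.

Suppose both are drawn. Every item other than $b$ has weight at most $1$, so $b$ is accepted and never evicted. The stream then ends with $I=\{b\}$ and $a\notin C$, and every item of $R\setminus D$ has value $\delta$. In the remaining event, the best surviving item has value at most $1$. The expectation is thus at most $2\delta$. ∎

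## VI. Conclusion

With one step of the algorithm amended, the streaming guarantee of Zhang, Tatti and Gionis follows from two inequalities about the accepted items. Submodularity shows that their weight and surplus pay for the optimum. Inverse-gain sampling shows that the adversary deletes at most an $\epsilon$ fraction of their weight in expectation.

For a single matroid without deletions, Feldman et al. [11] improve the one-pass ratio from $1/4$ to $0.3178$. A natural next step is to ask whether the same accounting makes their algorithm robust with a coreset of size $O(k+d)$.

## References

[1] G. Zhang, N. Tatti, and A. Gionis, "Coresets remembered and items forgotten: submodular maximization with deletions," in *ICDM*, 2022. arXiv:2203.01241. Statement numbers refer to the arXiv version.

[2] A. Chakrabarti and S. Kale, "Submodular maximization meets streaming: matchings, matroids, and more," *Mathematical Programming*, vol. 154, 2015. arXiv:1309.2038.

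[3] A. Badanidiyuru Varadaraja, "Buyback problem: approximate matroid intersection with cancellation costs," in *ICALP*, 2011. arXiv:1009.5037.

[4] C. Chekuri, S. Gupta, and K. Quanrud, "Streaming algorithms for submodular function maximization," in *ICALP*, 2015. arXiv:1504.08024.

[5] M. Feldman, A. Karbasi, and E. Kazemi, "Do less, get more: streaming submodular maximization with subsampling," in *NeurIPS*, 2018. arXiv:1802.07098.

[6] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[7] E. Kazemi, M. Zadimoghaddam, and A. Karbasi, "Deletion-robust submodular maximization at scale," arXiv:1711.07112, 2017.

[8] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, and M. Zadimoghaddam, "Deletion robust submodular maximization over matroids," in *ICML*, 2022. arXiv:2201.13128.

[9] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, and M. Zadimoghaddam, "A general framework for dynamic consistent submodular maximization," arXiv:2606.04946, 2026.

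[10] P. Garg, L. Jordan, and O. Svensson, "Semi-streaming algorithms for submodular matroid intersection," in *IPCO*, 2021. arXiv:2102.04348.

[11] M. Feldman, P. Liu, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, "Streaming submodular maximization under matroid constraints," in *ICALP*, 2022.
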